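# Modeling Sparse Disjunctive Constraints with Logarithmic Size Formulations beyond Independent Branching

Claude

*Autonomous unpublished manuscript*

**Abstract** Vielma and Nemhauser showed that a union of $m$ faces of a simplex has a formulation with logarithmically many binary variables and extra constraints if it has an independent branching scheme of logarithmic depth. They asked for more general sufficient conditions and for necessary ones. We show that every such union has a formulation with $\lceil\log_2 m\rceil$ binary variables and at most $30\delta^2\lceil\log_2 m\rceil$ extra constraints, where the degeneracy $\delta$ measures the sparsity of the family of faces. For faces of bounded dimension, degeneracy $O(\log m)$ guarantees $O(\log m)$ binary variables and extra constraints, and no larger order of growth does. We obtain $\lceil\log_2 m\rceil$ binary variables and $O(\log m)$ extra constraints for every continuous function of two variables that is affine on each of $m$ convex polygons subdividing its domain. These formulations use auxiliary continuous variables, whose bounds count as extra constraints. They are sharp, but we do not claim that they are ideal. For the Union Jack triangulation we also give an ideal formulation without such variables whose size is logarithmic uniformly in the dimension.

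## 1 Introduction

The work of Balas [3] and of Jeroslow and Lowe [14] provides a mixed integer formulation for any finite union of polytopes, with one binary variable per polytope. Much smaller formulations are known for some constraints of the form

$$\lambda\in\bigcup_{i\in I}Q(S_i)\subset\Delta^J, \tag{1}$$

where $\Delta^J=\{\lambda\in\mathbb R^J_+:\sum_j\lambda_j\le1\}$, $S_i\subseteq J$ and $Q(S)=\{\lambda\in\Delta^J:\lambda_j=0\ \forall j\notin S\}$. This class includes SOS1 and SOS2 constraints and the usual models of piecewise linear functions. We write $m=|I|$ and $n=|J|$, and take logarithms in base two. We assume that $m\ge2$, that the sets $S_i$ cover $J$, and that none of them contains another.

A *formulation* of (1) is a system

$$\lambda\in\Delta^J,\quad A\lambda+Bx+Dy\le b,\quad x\in\{0,1\}^d,\quad y\in\mathbb R^p \tag{2}$$

whose projection onto $\lambda$ is the union in (1). The $N$ rows of the inequality are its *extra constraints*, and they include all bounds on $y$. Its *size* is $\max\{d,N\}$. Only the column space of $D$ matters, so we may assume $p\le N$. A formulation is *sharp* if its LP relaxation projects onto the convex hull of the union, and *ideal* if $x$ is integral at every vertex of the relaxation.

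An *independent branching scheme* of depth $d$ is a family $\{L_k,R_k\}_{k=1}^d$ with $\bigcup_iQ(S_i)=\bigcap_k(Q(L_k)\cup Q(R_k))$. Vielma and Nemhauser [21, Theorem 4] turned such a scheme into a formulation with $d$ binary variables, $2d$ extra constraints and no variables $y$. This formulation is ideal [12,20]. They found schemes of logarithmic depth for SOS1, SOS2 and the Union Jack triangulation in fixed dimension, and closed by asking for necessary and for more general sufficient conditions for logarithmic size.

Huchette and Vielma [12] showed that a scheme exists exactly when every minimal forbidden support has two elements, and identified its least depth with a biclique cover number. They obtained logarithmic depth for all triangulations of planar rectangular grids [12,13]. Lyu, Hicks and Huchette [17] studied constraints with junction trees, and Dobrovoczki and Kis [7] gave heuristics for general triangulations. The disaggregated logarithmic model [20] always uses $\lceil\log m\rceil$ binary variables, but it has $\sum_i|S_i|$ nonnegative continuous variables. As far as we know, these methods give no logarithmic size bound for arbitrary polygonal subdivisions, or for arbitrary constraints in which each index lies in a bounded number of sets.

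Our aim is to replace independent branching by a sparsity condition. We prove the following, where $\delta$ is the degeneracy of Definition 3.

- Every constraint (1) has a formulation with $\lceil\log m\rceil$ binary variables, which is the minimum, and at most $30\delta^2\lceil\log m\rceil$ extra constraints (Theorem 2). For subdivisions into convex polygons, $O(\log m)$ extra constraints suffice regardless of $\delta$ (Theorem 4).
- If the sets $S_i$ have bounded size, there is a formulation of size $O(\log m+\sqrt{\delta\log m})$. This is optimal in the worst case for $2\le\delta\le n^{1/3}$ (Theorems 3 and 6).
- A class closed under taking subconstraints has formulations of polylogarithmic size if and only if $m/n$ is polylogarithmic on the class (Theorem 7).
- The Union Jack triangulation has an independent branching scheme of depth $O(\log m)$ with a constant independent of the dimension (Theorem 5). Vielma and Nemhauser note that their scheme lacks this property.

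Section 2 introduces a condition that generalizes independent branching, and Section 3 verifies it for sparse constraints. Section 4 treats piecewise linear functions. Section 5 proves the necessary conditions, and Section 6 discusses limitations and open questions.

## 2 Modeling Combinatorial Constraints through Signs

Every formulation has $d\ge\lceil\log m\rceil$ [12, Proposition 1]. Indeed, points with supports $S_i$ and $S_{i'}$, $i\ne i'$, cannot share a value of $x$, because their midpoint violates (1). Every formulation (2) is also sharp, by the argument of [21, Theorem 5]: its relaxation projects onto a convex subset of $\Delta^J$ that contains all vertices of $\Delta^J$.

We will give each index $j$ a function $p_j:\{0,1\}^d\to\mathbb R$ and allow $\lambda_j>0$ only for $j$ in

$$Z(x):=\{j\in J:p_j(x)\le0\}.$$

The size of the resulting model depends on two parameters.

**Definition 1 (Cost and Width)** The family $(p_j)_{j\in J}$ has *cost* at most $c$ if $\sum_j\alpha_jp_j(x)$ can be computed from the numbers $\alpha_j$, for all $\alpha\in\mathbb R^J$ and $x\in\{0,1\}^d$, by one fixed sequence of steps of two kinds:

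1. forming a linear combination of earlier numbers with constant coefficients;
2. multiplying an earlier number by a component of $x$.

At most $c$ steps may be of the second kind, and we call them *products*. The family has *width* at most $\chi$ if $J$ can be split into $\chi$ classes so that, for every $x$, each class contains at most one $j$ with $p_j(x)<0$.

**Definition 2 (Sign Scheme)** The family is a *sign scheme* for (1) if $\bigcup_xQ(Z(x))=\bigcup_iQ(S_i)$.

An independent branching scheme of depth $d$ gives the nonnegative sign scheme

$$p_j(x)=\sum_{k:\,j\notin L_k}(1-x_k)+\sum_{k:\,j\notin R_k}x_k.$$

These functions are affine, so the cost is at most $d$.

We need two known tools. The first is Glover's linearization of products [8].

**Lemma 1** *Let $(p_j)$ have cost at most $c$ and let $a\in\mathbb R^J$. There are at most $4c$ linear inequalities in $(\lambda,x,y)$ and a linear form $\mu(\lambda,y)$ with the following property. For each $\lambda\in[0,1]^J$ and binary $x$, the inequalities have a unique solution $y$, and it satisfies $\mu(\lambda,y)=\sum_ja_jp_j(x)\lambda_j$.*

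*Proof* Run the computation on $\alpha_j=a_j\lambda_j$. Its $r$-th product has the form $y_r=x_k\ell$, with $\ell$ a linear form in $\lambda,y_1,\dots,y_{r-1}$. Let $M$ bound $|\ell|$ over all the inputs considered. For binary $x_k$ the inequalities

$$-Mx_k\le y_r\le Mx_k,\qquad -M(1-x_k)\le y_r-\ell\le M(1-x_k)$$

hold exactly when $y_r=x_k\ell$. The claim follows by induction on $r$. □

The second tool is a conic version of a formulation of Bogomolov et al. [6, Lemma 1]. It rests on the folding technique of [5,15].

**Lemma 2** *For $h\ge1$ there is a system of $2h+2$ linear inequalities in $\mu=(\mu_0,\mu_1,\mu_2)$ and $h$ further variables such that, for every $t\in\{0,\dots,2^h\}$,*

*(a) the system is solvable when $\mu=\theta(1,t,t^2)$ with $\theta\ge0$;*

*(b) every solution satisfies $\mu_2-2t\mu_1+t^2\mu_0\ge0$.*

*Proof* The further variables are $z_0,\dots,z_{h-1}$. Use the abbreviations $z_h=\mu_1$, $w_h=\mu_2$ and $w_{k-1}=w_k-2^kz_k+4^{k-1}\mu_0$. The system is

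$$|z_k-2^{k-1}\mu_0|\le z_{k-1}\quad(1\le k\le h),\qquad w_0\ge0,\qquad w_0-2z_0+\mu_0\ge0.$$

For (a), let $t_h=t$, $t_{k-1}=|t_k-2^{k-1}|$ and $z_k=\theta t_k$. Then $w_k=\theta t_k^2$ for all $k$, and the inequalities hold.

For (b), let $g_k(t)=w_k-2tz_k+t^2\mu_0$. We show by induction that $g_k\ge0$ on $\{0,\dots,2^k\}$. The last two inequalities give the case $k=0$. For $k\ge1$ and an integer $\tau$ with $|\tau|\le2^{k-1}$,

$$g_k(2^{k-1}+\tau)=w_{k-1}-2\tau(z_k-2^{k-1}\mu_0)+\tau^2\mu_0\ge g_{k-1}(|\tau|)\ge0.\qquad\square$$

**Theorem 1** *Let $(p_j)$ be functions on $\{0,1\}^d$ with cost at most $c$ and width at most $\chi$. There is a system (2) with at most $\chi(12c+2d+4)$ extra constraints in which, for each binary $x$, the feasible vectors $\lambda$ are exactly those of $Q(Z(x))$. If all $p_j$ are nonnegative, $4c+1$ extra constraints suffice. For a sign scheme, this system is a formulation of (1).*

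*Proof* In the nonnegative case, use Lemma 1 to impose $\sum_jp_j(x)\lambda_j\le0$.

In general we treat each class $G$ separately. At most $2^d$ indices of $G$ have a function that is negative somewhere. Give these indices distinct labels $\ell_j\in\{2,\dots,2^d+1\}$, and give the others the label $\ell_j=1$. Apply Lemma 1 three times to express

$$\mu=-\sum_{j\in G}p_j(x)\lambda_j\,(1,\ell_j,\ell_j^2),$$

and impose on $\mu$ the system of Lemma 2 with $h=d+1$. This takes at most $12c+2d+4$ inequalities.

Fix $x$. If some $j^*\in G$ has $p_{j^*}(x)<0$, let $t=\ell_{j^*}$. Otherwise let $t=0$. If $\lambda\in Q(Z(x))$, only $j^*$ can contribute to $\mu$, so Lemma 2(a) applies. Conversely, Lemma 2(b) gives

$$\sum_{j\in G}p_j(x)\lambda_j(\ell_j-t)^2\le0.$$

The term of $j^*$, if there is one, vanishes. Every other index has $p_j(x)\ge0$ and $\ell_j\ne t$. Hence $\lambda_j=0$ whenever $p_j(x)>0$. □

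The formulation never has to identify $j^*$, because Lemma 2 imposes the inequality for all $t$ at once. This is why negative values require no additional binary variables.

**Example 1** Let $S_0=\{1,2\}$, $S_1=\{1,3\}$ and $S_2=\{2,3\}$. There is no independent branching scheme, since one side of each dichotomy would contain two of these sets and hence all of $J$. With $X=x_1+2x_2$, a nonnegative sign scheme gives the condition

$$X^2(X-1)^2\lambda_1+X^2(X-2)^2\lambda_2+(X-1)^2(X-2)^2\lambda_3\le0.$$

It selects $Q(S_X)$ for $X\le2$ and forces $\lambda=0$ for $X=3$.

The proof of Theorem 1 uses only $\lambda\in[0,1]^J$. Therefore Theorem 1, and Theorems 2 and 3 below, remain valid when $\Delta^J$ is replaced by $[0,1]^J$. The argument for sharpness does not carry over.

## 3 Sparsity and Logarithmic Size Formulations

The polynomials of Example 1 have large degree when an index lies in many sets. Negative values avoid this, since one quadratic factor can be negative on a whole interval. The following notion bounds the number of intervals needed.

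**Definition 3 (Degeneracy)** A *feasible set* of a family of subsets of $J$ is a nonempty subset of one of its members. For an integer $\delta\ge1$, the family is *$\delta$-degenerate* if $J$ can be ordered so that each index is the last element of at most $\delta$ feasible sets. The *degeneracy* of (1) is the least such $\delta$ for $\{S_i\}_{i\in I}$.

SOS1 has degeneracy 1 and SOS2 has degeneracy 2. When the $S_i$ are the edges of a graph, $\delta$ is one more than the usual degeneracy of the graph.

The next theorem also allows each index some exceptional memberships. Representing a sign pattern by a polynomial with one root per sign change is a device of Alon, Frankl and Rödl [2]. Quadratic functions of the index $i$ appear in [11], in formulations that require special branching rules.

**Theorem 2** *Let $C_i\subseteq S_i$ be such that $\{C_i\}_{i\in I}$ is $\delta$-degenerate and each index lies in at most $\kappa$ of the sets $S_i\setminus C_i$. Then (1) has a formulation with $\lceil\log m\rceil$ binary variables and at most $30\delta(\delta+\kappa)\lceil\log m\rceil$ extra constraints. In particular, $30\delta^2\lceil\log m\rceil$ extra constraints suffice if (1) has degeneracy $\delta$.*

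*Proof* Order $J$ as in Definition 3 and write each $C_i$ as an increasing word. Sort these words lexicographically, breaking ties arbitrarily, and number $I=\{0,\dots,m-1\}$ accordingly.

The words with a given prefix occupy consecutive positions. A word containing $j$ has exactly one prefix ending in $j$, and this prefix is a feasible set with last element $j$. Hence $\{i:j\in C_i\}$ is a union of at most $\delta$ disjoint integer intervals $[a,a']$. Define

$$P_j(X)=\prod_{[a,a']}\left(X-a+\tfrac12\right)\left(X-a'-\tfrac12\right)\prod_{i:\,j\in S_i\setminus C_i}(X-i)^2.$$

At an integer $X$ the first product is nonzero, and it is negative exactly on the intervals. So for $X\in I$, the value $P_j(X)$ is negative if $j\in C_X$, zero if $j\in S_X\setminus C_X$, and positive otherwise. It is positive at all integers $X\ge m$.

Let $d=\lceil\log m\rceil$, $X=\sum_{k=1}^d2^{k-1}x_k$ and $p_j(x)=P_j(X)$. Then $Z(x)=S_X$ for $X<m$ and $Z(x)=\emptyset$ otherwise, so this is a sign scheme.

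The polynomial $\sum_j\alpha_jP_j$ has degree at most $2(\delta+\kappa)$, and its coefficients are linear in $\alpha$. One multiplication by $X$ takes $d$ products. Horner's rule therefore gives cost at most $2(\delta+\kappa)d$.

Each index shares a set $C_i$ with at most $\delta-1$ earlier indices. Greedy coloring thus splits $J$ into $\delta$ classes, each meeting every $C_i$ at most once. So the width is at most $\delta$. By Theorem 1, the number of extra constraints is at most

$$\delta\big(24(\delta+\kappa)d+2d+4\big)\le30\delta(\delta+\kappa)d.\qquad\square$$

If each index lies in at most $\kappa$ sets $S_i$, we can take all $C_i$ empty. The scheme is then nonnegative, and $8\kappa\lceil\log m\rceil+1$ extra constraints suffice however large the sets are.

With more binary variables, the dependence on $\delta$ can be reduced. As in the labeling schemes of Kannan, Naor and Rudich [16], we let each index store the feasible sets in which it comes last. Here they are stored in the coefficients of $\lambda_j$. The notation $O_s$ hides a factor depending only on $s$.

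**Theorem 3** *Let (1) have degeneracy $\delta$ and $|S_i|\le s$ for all $i$. For every integer $\nu\ge1$ it has a formulation with $O_s(\nu\log m)$ binary variables and $O_s(\delta/\nu+\nu\log m)$ extra constraints. In particular, it has a formulation of size $O_s(\log m+\sqrt{\delta\log m})$.*

*Proof* Number $J=\{1,\dots,n\}$ as in Definition 3. Let

$$h=\lceil\log(n+s+1)\rceil,\qquad\beta=2^h,\qquad\gamma=\beta^s,\qquad g=\lceil\log\lceil\delta/\nu\rceil\rceil.$$

Since $n\le sm$ and $\delta\le2^sm$, both $h$ and $g$ are $O_s(\log m)$.

For $r\le s$, the *code* of a set $\{u_1<\dots<u_r\}\subseteq\{1,\dots,\beta-1\}$ is $\sum_qu_q\beta^{q-1}$. It is less than $\gamma$ and determines the set. For each $j$, list the codes of the feasible sets with last element $j$. The list is nonempty, so we can repeat entries until it has length $\nu2^g$. Cut it into blocks of length $\nu$, numbered $t=0,\dots,2^g-1$. Let $a_{j,t}$ be the integer whose digits in base $\gamma$ form block $t$.

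For $1\le r\le s$ and $0\le l<\nu$, the vector $x$ contains a binary variable $z_{r,l}$ and the binary digits of nonnegative integers $v_r<\beta$, $t_r<2^g$ and $W_{r,l}<\gamma$. These are $O_s(\nu\log m)$ variables. Write $X_r=\sum_{q\le r}v_q\beta^{q-1}$, $W_r=\sum_lW_{r,l}\gamma^l$ and $v_0=0$. For all $r$ and $l$ impose the linear constraints

$$v_r\ge v_{r-1}+1,\qquad\sum_lz_{r,l}\ge1,\qquad|X_r-W_{r,l}|\le\gamma(1-z_{r,l}). \tag{3}$$

They say that $v_1,\dots,v_s$ are positive and increasing, and that the code $X_r$ of $\{v_1,\dots,v_r\}$ is a digit of $W_r$. We add the system of Theorem 1 for the nonnegative functions

$$p_j(x)=\sum_{r=1}^s(a_{j,t_r}-W_r)^2\prod_{q\ne r}(j-v_q)^2, \tag{4}$$

where $q$ ranges over $\{1,\dots,s\}$.

Suppose that $x$ satisfies (3) and $j\in Z(x)$. Choose $r$ with $v_r=j$ if there is one, and let $r=1$ otherwise. The product in the $r$-th term of (4) is nonzero, so $W_r=a_{j,t_r}$. Thus $X_r$ is on the list of $j$. This means that $\{v_1,\dots,v_r\}$ is feasible and $v_r=j$. Applying this to every element of $Z(x)$ and taking the largest, we see that $Z(x)$ is empty or lies in a feasible set.

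Conversely, let $S_i=\{u_1<\dots<u_k\}$. For $r\le k$, set $v_r=u_r$, let $t_r$ be a block of the list of $u_r$ that contains $X_r$, and set $W_r=a_{u_r,t_r}$. For $r>k$, set $v_r=n+r$, $t_r=0$ and all $W_{r,l}=X_r$. Then (3) holds for a suitable $z$. For $j=u_r$ the $r$-th term of (4) vanishes, and every other term contains the factor $(j-v_r)^2=0$. Hence $S_i\subseteq Z(x)$, and the formulation is valid.

It remains to bound the cost. The numbers

$$M_{e,f,t}=\sum_j\alpha_j\,a_{j,t}^{\,e}\,j^f\qquad(0\le e\le2,\ \ 0\le f\le2s-2,\ \ 0\le t<2^g)$$

are linear in $\alpha$. A bit $x_k$ selects between two numbers $M$ and $M'$ with one product, as $M+x_k(M'-M)$. So each $M_{e,f,t_r}$ is obtained with $2^g-1$ products.

Expanding (4) writes $\sum_j\alpha_jp_j(x)$ as a linear combination of $O_s(1)$ terms. Each term is some $M_{e,f,t_r}$ times at most $2s$ factors of the form $v_q$ or $W_r$. Multiplying by one such factor takes at most $\nu sh$ products. The cost is therefore $O_s(\delta/\nu+\nu\log m)$, and (3) adds only $O_s(\nu)$ constraints.

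The last statement follows with $\nu=\lceil\sqrt{\delta/\log m}\,\rceil$. □

## 4 Modeling Piecewise Linear Functions of Several Variables

Let the domain of a continuous function $f$ be subdivided into $m$ polytopes, on each of which $f$ is affine. Let $S_i$ be the vertex set of polytope $i$, and let $J=\bigcup_iS_i$. The graph of $f$ is described by (1) together with

$$\sum_{v\in J}\lambda_v=1,\qquad\xi=\sum_{v\in J}v\lambda_v,\qquad f(\xi)=\sum_{v\in J}f(v)\lambda_v.$$

For two variables we need no grid structure, and no bound on vertex degrees or on the number of sides of a polygon.

**Theorem 4** *If the $S_i$ are the vertex sets of $m$ convex polygons with disjoint interiors in the plane, then (1) has a formulation with $\lceil\log m\rceil$ binary variables and at most $1440\lceil\log m\rceil$ extra constraints.*

*Proof* Join an interior point of each polygon to its vertices. This draws the incidence graph on $I\cup J$ in the plane. The graph is simple and bipartite, so each subgraph has at most twice as many edges as vertices. By Hakimi's theorem [10], a graph with this property has an orientation with all outdegrees at most two.

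Let $C_i$ be the set of heads of the arcs leaving $i$. Then $|C_i|\le2$, and each index lies in at most two sets $S_i\setminus C_i$. The two-element sets $C_i$ are the edges of a planar graph on $J$, drawn through the interior points. So $J$ can be ordered with at most five earlier neighbors per index, and $\{C_i\}$ is 6-degenerate. Apply Theorem 2 with $\delta=6$ and $\kappa=2$. □

We now turn to the Union Jack triangulation $\mathbf J_1$ of $[0,w]^k$, with $w$ even and $k\ge2$. Here $J=\{0,\dots,w\}^k$. A simplex is obtained by starting at a point with all coordinates odd and changing each coordinate by $\pm1$, one at a time, in some order. There are $m=w^kk!$ simplices.

The scheme of [21] has depth $k\lceil\log w\rceil+k(k-1)/2$, which is not $O(\log m)$ when $k$ grows and $w$ is fixed. It compares every pair of coordinates, and we replace these comparisons by a sorting network. Goemans [9] used such networks to obtain a small extended formulation of the permutahedron.

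A *comparator* $(a,a')$ replaces the entries $(z_a,z_{a'})$ of a vector by their minimum and maximum. A *sorting network* is a sequence of comparators that sorts every input. There are sorting networks with $O(k\log k)$ comparators [1]. A *switch* either exchanges two specified entries or leaves them in place, according to its own control bit. There is a sequence of $\sum_{r=1}^k\lceil\log r\rceil$ switches that realizes every permutation of $k$ entries [4,22].

**Theorem 5** *Let (1) describe the $\mathbf J_1$ triangulation of $[0,w]^k$.*

*(a) A sorting network on $k$ inputs with $\sigma$ comparators gives an independent branching scheme of depth $k\lceil\log w\rceil+\sigma$. Hence there is an ideal formulation without auxiliary continuous variables of size $O(\log m)$, with a constant independent of $k$ and $w$.*

*(b) There is a formulation with auxiliary continuous variables that has $d<\log m+2k$ binary variables and at most $4d$ extra constraints. In particular, $d=(1+o(1))\log m$ as $m\to\infty$.*

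*Proof* Let $E(v)=\{l:v_l\text{ is even}\}$. On each unit cube of the grid, $E$ is a bijection from the vertices to the subsets of $\{1,\dots,k\}$, and the simplices correspond to the maximal chains. So a nonempty set $T\subseteq J$ is feasible exactly when

(i) in each coordinate, the values on $T$ differ by at most one, and

(ii) the sets $E(v)$, $v\in T$, form a chain.

Condition (i) is an SOS2 constraint in each coordinate. The Gray code scheme of [21] enforces it with $k\lceil\log w\rceil$ dichotomies. It remains to enforce (ii).

(a) Run the network on the incidence vector of $E(v)$. Put $v$ in $A_r$ if comparator $r$ receives $(1,0)$, and in $B_r$ if it receives $(0,1)$. We claim that (ii) holds if and only if there is no $r$ for which $T$ meets both $A_r$ and $B_r$.

Comparators preserve the componentwise order. Hence two nested sets never give $(1,0)$ and $(0,1)$ at the same comparator. For the converse, note that if $T$ misses $A_r$, comparator $r$ acts as the identity for every $v\in T$. If $T$ misses $B_r$, it acts as a transposition for every $v\in T$. So one permutation sorts all the incidence vectors arising from $T$. Sorted binary vectors form a chain, which proves the claim.

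The dichotomies $L_r=J\setminus A_r$, $R_r=J\setminus B_r$ therefore enforce (ii). Since $k!\ge k^{k/2}$, we have $\log m\ge k\log(w\sqrt k)$, and the size bound follows from [1].

(b) Take a sequence of $\tau=\sum_{r\le k}\lceil\log r\rceil$ switches as above. Let $\pi_x(l)$ be the final position of entry $l$ under the control bits $x\in\{0,1\}^\tau$. The function

$$p_v(x)=\sum_{l\in E(v)}\pi_x(l)-\binom{|E(v)|+1}{2}$$

is nonnegative, and it vanishes exactly when $\pi_x(E(v))=\{1,\dots,|E(v)|\}$. Thus (ii) holds if and only if $T\subseteq Z(x)$ for some $x$.

To compute $\sum_v\alpha_vp_v(x)$, send the numbers $u_l=\sum_{v:\,l\in E(v)}\alpha_v$ through the switches. Then $\sum_lu_l\pi_x(l)$ is a fixed linear combination of the outputs. Switch $r$, with inputs $u$ and $u'$, needs only the product $x_r(u'-u)$. So the cost is at most $\tau$, and Theorem 1 enforces (ii) with $4\tau+1$ constraints.

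In total there are $d=k\lceil\log w\rceil+\tau<\log m+2k$ binary variables and $2k\lceil\log w\rceil+4\tau+1\le4d$ extra constraints. Finally, $k/\log m\le1/\log(w\sqrt k)$, which tends to zero as $m\to\infty$. □

**Example 2** The comparators $(1,2),(3,4),(1,3),(2,4),(2,3)$ sort four inputs. For $k=4$ and $w$ a power of two, part (a) gives depth $4\log w+5=\lceil\log m\rceil$, which is optimal. The depth in [21] is $4\log w+6$. A $k$-th input can be inserted with $k-1$ more comparators, so part (a) gives a smaller ideal formulation than [21] for every $k\ge4$.

## 5 Necessary Conditions for Small Formulations

We obtain lower bounds by counting, as Rothvoß [19] did for extended formulations. To allow arbitrary real coefficients we use a bound going back to Warren [23]: $P$ real polynomials of degree at most $e$ in $L\ge2$ variables have at most $(50eP)^L$ sign patterns in $\{-,0,+\}^P$ [18, Theorem 6.2.1]. The *barycenter* of a nonempty set $T\subseteq J$ is the average of the unit vectors $e^j$, $j\in T$.

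**Lemma 3** *Fix nonempty sets $T_1,\dots,T_M\subseteq J$ and an integer $R\ge1$. For each system (2) of size at most $R$, record which of their barycenters lie in its projection. The number of different records is $2^{O(R(n+R)(R+\log M))}$.*

*Proof* After padding with zeros we may assume $d=N=p=R$. The system then has $L=R(n+2R+1)$ coefficients, which we regard as variables.

Fix a barycenter $\lambda$ and a binary $x$, and let $b'=b-A\lambda-Bx$. By Farkas' lemma and Carathéodory's theorem, $Dy\le b'$ is infeasible exactly when some minimally dependent set of rows of $D$ has a positive dependency vector $u$ with $u^Tb'<0$ on those rows. The vanishing minors of $D$ determine the minimally dependent sets. By Cramer's rule, up to a common factor, the entries of $u$ and the number $u^Tb'$ are signed minors of $[D\mid b']$. So the signs of the minors of $[D\mid b']$ determine feasibility.

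This matrix has at most $2^{2R+1}$ minors, each a polynomial of degree at most $R$ in the coefficients. Over all barycenters and all $x$ there are at most $M2^{3R+1}$ such polynomials. Their signs determine the record, and the sign pattern bound gives the result. □

**Theorem 6** *There is a constant $c_0>0$ such that, for all sufficiently large $n$ and all integers $2\le\delta\le n^{1/3}$, some constraint (1) with $|J|=n$, $|S_i|\le2$ and degeneracy at most $\delta$ has both of the following properties.*

*(a) Every formulation has size at least $c_0\sqrt{\delta\log n}$.*

*(b) Every formulation without auxiliary continuous variables has size at least $c_0\,\delta\log n$.*

*Proof* Split $J$ into sets $U$ and $V$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Pair each $v\in V$ with $\delta-1$ elements of $U$. Let the $S_i$ be these pairs, together with the singletons of the unpaired elements of $U$. Placing $U$ before $V$ shows that the degeneracy is at most $\delta$. We have $n/2\le m\le n^2$, and the number of constraints obtained is

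$$\binom{\lceil n/2\rceil}{\delta-1}^{\lfloor n/2\rfloor}=2^{\Omega(\delta n\log n)}. \tag{5}$$

We bound the number for which (a) or (b) fails. We take $c_0\le1$, and the implied constants below do not depend on $c_0$.

Let $R=\lfloor c_0\sqrt{\delta\log n}\rfloor\le n$. If $R<\log(n/2)$, no formulation has size at most $R$, because $d\ge\log m$. Otherwise apply Lemma 3 to all pairs $\{u,v\}$ with $u\in U$ and $v\in V$. Here $\log M=O(R)$, and the record determines the constraint. So (a) fails for at most $2^{O(nR^2)}=2^{O(c_0^2\delta n\log n)}$ constraints.

Next let $R=\lfloor c_0\delta\log n\rfloor$, so that $1\le R\le\sqrt n$ for large $n$. Consider a formulation with $p=0$, padded to $d=N=R$. For small $\varepsilon>0$, the point $\varepsilon e^u+\varepsilon^2e^v$ satisfies (1) exactly when $\{u,v\}$ is one of the pairs. Whether this point and a given $x$ satisfy row $r$ depends, for small $\varepsilon$, only on the signs of $b_r-B_rx$, $A_{ru}$ and $A_{rv}$. These signs therefore determine the constraint.

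The matrix $A$ has at most $3^{Rn}$ sign patterns. For each $r$, the $2^R$ linear forms $b_r-B_rx$ in the $R+1$ variables $(b_r,B_r)$ have $2^{O(R^2)}$ sign patterns. So (b) fails for at most $2^{O(Rn+R^3)}=2^{O(c_0\delta n\log n)}$ constraints.

For small $c_0$, the two counts together are less than (5). □

Together with $d\ge\log m$, part (a) shows that the size bound in Theorem 3 has the optimal order in this range of $\delta$. Part (b) shows that Theorem 3 fails without auxiliary continuous variables. In particular, it cannot be obtained from independent branching.

**Corollary 1** *Fix $s\ge2$ and a positive integer function $\delta(n)$. The constraints (1) with $|S_i|\le s$ and degeneracy at most $\delta(|J|)$ all have formulations of size $O(\log m)$ if and only if $\delta(n)=O(\log n)$.*

*Proof* Sufficiency follows from Theorem 3 and $n\le sm$. If $\delta(n)/\log n$ is unbounded, apply Theorem 6(a) with $\min\{\delta(n),\lfloor n^{1/3}\rfloor\}$ along a sequence on which this ratio tends to infinity, and use $m\le n^2$. □

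A single constraint of large degeneracy can still have a small formulation, as Theorem 5 shows. Sparsity becomes necessary when sets may be deleted or shrunk. A *subconstraint* of (1) is a constraint of the same form whose sets are feasible sets of $\{S_i\}_{i\in I}$ and whose index set is their union. We call a quantity *polylogarithmic* on a class of constraints if it is at most $K(\log m)^K$ for a constant $K\ge1$ depending only on the class.

**Theorem 7** *For a class of constraints (1) closed under taking subconstraints, the following are equivalent.*

*(a) The members have formulations of polylogarithmic size.*

*(b) The ratio $m/n$ is polylogarithmic.*

*(c) The members have formulations with exactly $\lceil\log m\rceil$ binary variables and polylogarithmically many extra constraints.*

*If $m/n$ is bounded on the class, then (c) holds with $O(\log m)$ extra constraints.*

*Proof* Clearly (c) implies (a).

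Assume (a) and take a member with $m\ge3$. At least $2^{m-1}$ subfamilies of $\{S_i\}$ have two or more sets, and each is a member. After adding one row to set the unused $\lambda_j$ to zero, each is described by a system (2) on $J$ of size at most $R=\lceil K(\log m)^K\rceil+1$. The barycenters of the $S_i$ distinguish these subfamilies. Lemma 3 gives $m-1=O(R(n+R)(R+\log m))$, which implies (b).

Assume (b). If a member has a set of size $s\ge2$, the subsets of that set of size $\lfloor s/2\rfloor$ form a member with $s$ indices and between $2^s/(s+1)$ and $2^s$ sets. Hence $2^s\le K(s+1)s^{K+1}$. So all sets in the class have size at most some constant $s_0$.

Now take a member and a nonempty $U\subseteq J$, and let $\rho=\lceil K(s_0+\log m)^K\rceil$. The feasible subsets of $U$ of a given size either number at most one, or form a member with at most $2^{s_0}m$ sets and at most $|U|$ indices. In both cases there are at most $\rho|U|$ of them. Therefore some element of $U$ lies in at most $s_0^2\rho$ feasible subsets of $U$.

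Starting from $U=J$, place such an element last, remove it and repeat. This shows that the degeneracy is at most $s_0^2\rho$, and Theorem 2 gives (c). If $m/n$ is bounded, the same argument works with a constant $\rho$. □

## 6 Conclusions

Sign schemes extend independent branching far enough that bounded degeneracy alone gives the minimum number of binary variables and logarithmically many extra constraints. For sets of bounded size, degeneracy of order $\log n$ is exactly the limit up to which logarithmic size is guaranteed. For classes closed under subconstraints, sparsity characterizes polylogarithmic size. We do not characterize logarithmic size for arbitrary classes.

Our results concern size, and we make no claim about solution times. Only the formulation of Theorem 5(a) is shown to be ideal. Its asymptotic constant, inherited from [1], is large, although small sorting networks already give savings in dimension four. The formulations of Section 3 use large coefficients.

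Two questions remain. The first is whether, for sets of bounded size, exactly $\lceil\log m\rceil$ binary variables and $O(\log m)$ extra constraints suffice throughout the range $\delta=O(\log m)$. The second is whether $\mathbf J_1$ has independent branching schemes of depth $(1+o(1))\log m$ when the dimension grows and $w$ is fixed.
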